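\documentclass[aps,preprint,nofootinbib,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ew}{\mathrm{Ew}}

\begin{document}

\title{Maximum entropy wiring around typical nodes of arbitrary sparse networks with even degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Grand canonical ensembles of sparse networks postulate that, given the size and the degrees, the links are placed uniformly at random. Here we derive this uniformity from node removal. Take any locally convergent sequence of networks with even, uniformly integrable degrees. Keep a neighbourhood of a random node, and remove every other node by joining its links in random pairs. We prove that the stubs whose trails escape to infinity in the local limit become uniformly paired as the network grows. No expansion, symmetry or tree-likeness is assumed. The theorem extends to unoriented loop models in which every pairing at a node has positive weight and every circuit has fugacity $z>0$: the infinite trails are grouped into circuits by the Ewens formula with parameter $z/2$. This is a local form of the Poisson-Dirichlet conjecture, valid on all these networks. When the limit has at least two infinite trails, we deduce that nodes sampled by long random walks reduce, up to self-links, to a mixture of grand canonical configuration models. If moreover the limit is ergodic and the degrees are bounded, the local densities of the circuits are Poisson-Dirichlet, and their total lengths have the same limit law exactly when a two-point bound is saturated.
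\end{abstract}

\maketitle

\section{Introduction}

Maximum entropy ensembles \cite{Park,Bollobas} are the standard null models of network science and the standard priors for network reconstruction. Building on her exchangeable sparse ensembles \cite{BianconiPRE}, Bianconi \cite{Bianconi} introduced a grand canonical ensemble in which one draws the number of nodes, then the degrees, and finally a uniform network with these degrees. She sampled it by adding and removing nodes with rewiring, and used it to infer the hidden part of a partially observed network.

The uniformity of the last step is a postulate, and networks with clustering, geometry or communities are far from uniform. In statistical mechanics, however, the grand canonical ensemble is justified without any model of the reservoir: it describes a small part of a large system, whatever the rest of the system is. In this paper we ask whether the same is true of networks. Does the hidden part of an arbitrary sparse network act on the observed part as a maximum entropy reservoir?

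To pose the question we must eliminate the hidden nodes while conserving the degrees of the observed ones. The simplest way is to remove a node and join its links in random pairs, which requires even degrees. This move reverses degree-preserving network growth \cite{Kharel} and is related to the delete-and-repair projection of Ref.~\cite{Xiang}. After all hidden nodes have been removed, two observed stubs are linked if a trail through the hidden part joins them.

Such trails are the subject of loop models. The Poisson-Dirichlet conjecture \cite{GUW,Nahum} predicts that their long circuits have universal statistics in dimension three and higher. The Poisson-Dirichlet law has been proved on the complete graph \cite{Schramm,BKLM} and for annealed spatial permutations \cite{Betz}. For the interchange process on tori, the stationary dynamics is treated in Ref.~\cite{Ioffe}, and a Poisson-Dirichlet theorem appears in the recent preprint \cite{Interchange}. On sparse random graphs macroscopic circuits are known to occur in suitable regimes \cite{Poudevigne,Klippel}. The closest work to ours is by Benassi and Ueltschi \cite{BU}. They stated the conjecture for random wire models in terms of correlations in the infinite volume limit, and proved it for the probability of an even partition in a model related to the XY spin system. Each of these results uses a particular geometry or a particular model.

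Here we show that the local form of the law needs neither. We consider any locally convergent sequence of networks with even, uniformly integrable degrees, any positive weights for the pairings at the nodes, and any positive fugacity for the circuits. We determine exactly how the trails that escape from a neighbourhood of a typical node are joined far away (Theorem~\ref{main}). For uniform node removal the answer is the uniform pairing. When the local limit contains at least two infinite trails, this yields the grand canonical ensemble as a limit (Theorem~\ref{gc}). For ergodic limits with bounded degrees it also yields the Poisson-Dirichlet law of the local densities of the circuits (Theorem~\ref{pd}). We do not decide on which networks infinite trails exist, and we do not treat oriented models such as the interchange process.

Our local surgery and our use of random walk frequencies follow Lyons and Schramm \cite{LS}. The last step of the proof is a rigorous version of the split-merge detailed balance argument of Refs.~\cite{GUW,BU} (see also Ref.~\cite{MZZ}). That argument assumes that long circuits are well mixed. The new step is a proof that, locally, they always are.

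\section{The ensemble of wired networks}

A network is a multigraph with even degrees, self-links being allowed. The stubs of a node $v$ are numbered from $1$ to its degree $k_v$. We indicate with $H$ the set of all stubs and with $H_S$ the stubs of a set $S$ of nodes. A pairing is an involution without fixed points. The links form a pairing $\alpha$ of $H$. A \emph{wiring} $\omega$ consists of a pairing $\omega_v$ of the stubs of each node $v$.

Put $T=\omega\alpha$. The trail leaving along a stub $h$ leaves its successive nodes along $Th,T^2h,\ldots$, and the opposite direction is described by $T^j\omega=\omega T^{-j}$. The trails decompose the links into unoriented \emph{circuits}, whose number is $\#(\omega)$. We identify a circuit, or a piece of it, with its set of stubs. Its length $\ell$ is its number of links.

We consider the following hierarchical model.
\begin{itemize}
\item[(1)] \emph{Drawing the network.} The network $G_N$ has $N$ nodes and an arbitrary distribution. It may be deterministic.
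\item[(2)] \emph{Drawing the wiring.} Fix $z>0$ and, for each even $k$, a strictly positive function $q_k$ on the pairings of $\{1,\ldots,k\}$. The wiring has probability
\begin{equation}
P(\omega|G_N)\propto z^{\#(\omega)}\prod_v q_{k_v}(\omega_v).
\label{gibbs}
\end{equation}
\item[(3)] \emph{Drawing the root.} The root $o$ is an independent uniform node. The ball $B_r$ consists of the nodes within distance $r$ of $o$, with their stubs, their wiring and the links among them.
\end{itemize}
Equation~(\ref{gibbs}) includes mirror models in which all pairings are allowed, and the random wire models of Ref.~\cite{BU}. Our only standing assumption is the following.
\begin{itemize}
\item[(A)] As $N\to\infty$ along some sequence, the degree $k_o$ is uniformly integrable and the distribution of $B_r$ converges for every $r$.
\end{itemize}
The first condition allows scale-free degrees with finite mean, and it implies the second along a subsequence \cite{BLS}. The local limit $G_\infty$ \cite{BS,AL} is a connected, rooted, wired network. Its circuits are finite or doubly infinite, and we call the latter \emph{lines}. The numbering gives the stubs of a ball canonical names, so we can identify them in $G_N$ and in $G_\infty$.

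Let $Q$ be a set of stubs with $\omega Q=Q$, and let $h\in Q$. The \emph{excursion} of $Q$ from $h$ is the trail leaving along $h$, stopped when it first arrives at a stub of $Q$. This last stub is denoted $\rho_Q(h)$. In a finite network $\rho_Q$ is a pairing of $Q$, and it does not depend on the restriction of $\omega$ to $Q$. When $Q=H_S$ we speak of the excursions of $S$ and write $\rho_S$. The \emph{reduced network} on $S$ has node set $S$ and links $\rho_S$.

We call the case $z=1$, $q_k\equiv1$ \emph{uniform node removal}. In this case the $\omega_v$ are independent and uniform. The reduced network is then obtained by removing the nodes outside $S$ in any order, each time joining their links in uniformly random pairs.

\section{The probability of the hidden pairing}
\label{secmain}

Let $S$ be a finite set of nodes of $G_\infty$ visited by $s$ lines. Each of these lines leaves $S$ for the last time once in each direction. Hence the set $\Lambda$ of \emph{escaping} stubs, those of $H_S$ with an infinite excursion, has $2s$ elements. Let $\sigma$ pair the two escaping stubs of each line. In $G_N$ the corresponding excursions must return to $S$, but only after a diverging number of steps, so local convergence alone does not tell us where.

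\begin{theorem}
\label{main}
Assume (A). Fix $r$ and let $S$ be a set of nodes of $B_r$, selected as a function of $B_r$. Then $\rho_S$ converges in distribution jointly with the rooted wired network. In the limit, $\rho_S$ joins the two ends of every finite excursion and, conditionally on the whole of $G_\infty$, its restriction $\rho$ to the $2s$ escaping stubs has probability
\begin{equation}
P(\rho|G_\infty)=\frac{z^{\#(\sigma,\rho)}}{z(z+2)\cdots(z+2s-2)},
\label{law}
\end{equation}
where $\#(\sigma,\rho)$ is the number of cycles formed by the pairs of $\sigma$ and $\rho$. In particular, for $z=1$ all $(2s-1)!!$ pairings are equally likely.
\end{theorem}

The proof is in Appendix~\ref{appA}. Its idea is to record how often an escaping trail crosses each long excursion. We show that these frequencies are the same for all escaping trails. Detailed balance for a change of wiring at a distant crossing then determines the law of $\rho$.

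Equation~(\ref{law}) can be read as a Chinese restaurant process \cite{Pitman}. The pairing $\rho$ arranges the $s$ lines in unoriented cycles, with weight $z$ for each cycle. Given an arrangement of $s-1$ lines, the last line forms its own cycle or enters one of $s-1$ gaps in one of two directions. These choices have total weight $z+2(s-1)$ for every arrangement. This gives the normalization, and shows that Eq.~(\ref{law}) is preserved when lines are deleted. Consequently it suffices to prove the theorem when $S$ contains all the nodes of $B_r$.

There are $2^{j-1}(j-1)!$ ways to arrange $j$ lines in one cycle. Therefore the circuits of $G_N$ group any $n$ distinct lines of $G_\infty$ according to a set partition $X$ with limiting probability
\begin{equation}
\Ew(X)=\frac{\vartheta^{|X|}\prod_{b\in X}(|b|-1)!}{\vartheta(\vartheta+1)\cdots(\vartheta+n-1)},\qquad \vartheta=\frac z2,
\label{ewens}
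\end{equation}
which is the Ewens formula. In particular two distinct lines belong to the same circuit with probability $2/(2+z)$, however far apart they are in $G_\infty$. Infinite trails thus always imply long-range order of the connection probability, when the limit $N\to\infty$ is taken first.

The conjecture in Eq.~(4.19) of Ref.~\cite{BU} expresses the correlations of distant wires as the product of $\Ew(X)$ and of one-point probabilities. Equation~(\ref{ewens}) establishes the Ewens factor for distinct lines of one cluster. It holds in every translation-averaged limit satisfying (A), in all dimensions and for all parameters. The factorization of the remaining probability is a separate question.

It matters that the root is typical. Take a large ball of the 4-regular tree. In each of the four branches at the centre, pair all boundary stubs but one within the branch. Use the four remaining stubs to join branch 1 to branch 2 and branch 3 to branch 4. Seen from the centre these networks converge to the tree, yet the pairing at the centre is deterministic. Theorem~\ref{main} says that no network can do this at a positive fraction of its nodes.

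\section{The grand canonical ensemble as the limit of node removal}

Let $v_1,v_2,\ldots$ be the positions at time $t$ of independent random walks that start at $o$ and cross each link at rate one, and let $P_t$ be their transition kernel. The limit $G_\infty$ is unimodular with finite mean degree. Hence the walk does not explode, and the network seen from the walker is stationary and reversible \cite{AL}. By the spectral theorem, for every bounded function $f$ of the rooted network,
\begin{equation}
P_tf\to\E[f|\mathcal I]\quad\mbox{in }L^2\mbox{ as }t\to\infty,
\label{mean}
\end{equation}
where $\mathcal I$ is the $\sigma$-field of events unchanged by moving the root. The limit is \emph{ergodic} if $\mathcal I$ is trivial. The next lemma is proved in Appendix~\ref{appB}.

\begin{lemma}
\label{distinct}
Assume (A) and that $G_\infty$ almost surely has at least two lines. The probability that $v_1$ and $v_2$ lie on a common circuit of $G_\infty$, finite or infinite, tends to zero as $t\to\infty$.
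\end{lemma}

Let $\hat k_v$ be the number of escaping stubs of the single node $v$, and let $p$ be the conditional distribution of $(k_o,\hat k_o)$ given $\mathcal I$. It is deterministic if the limit is ergodic.

\begin{theorem}
\label{gc}
Consider uniform node removal under the hypotheses of Lemma~\ref{distinct}. Draw $n$ independently from any distribution $\pi(n)$. As $N\to\infty$ and then $t\to\infty$, the nodes $v_1,\ldots,v_n$ are distinct with probability tending to one, and their reduced network converges in distribution to the following ensemble.
\begin{itemize}
\item[(1)] Draw the number of nodes from $\pi(n)$, and draw $p$.
\item[(2)] Draw the pairs $(k_i,\hat k_i)$ independently from $p$.
\item[(3)] Give node $i$ exactly $(k_i-\hat k_i)/2$ self-links and $\hat k_i$ free stubs, and pair all free stubs uniformly.
\end{itemize}
\end{theorem}

\begin{proof}
We may fix $n$. For fixed $t$ the walks stay in $B_r$ with probability close to one when $r$ is large. So Theorem~\ref{main} applies to $S=\{v_1,\ldots,v_n\}$, conditionally on the walks. By Lemma~\ref{distinct}, with probability tending to one as $t\to\infty$, no circuit of $G_\infty$ visits two of the $v_i$. Then every finite excursion of $S$ is a self-link, and $v_i$ has $\hat k_{v_i}$ escaping stubs. These are uniformly paired by Theorem~\ref{main}. Given $G_\infty$, the pairs $(k_{v_i},\hat k_{v_i})$ are independent, and their common distribution tends to $p$ by Eq.~(\ref{mean}).
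\end{proof}

If $G_\infty$ is almost surely a tree with a node of degree at least four, then it has at least two lines and $\hat k=k$. Given $p$, a simple network $G$ with $n$ nodes and $L$ links then has probability
\begin{equation}
\Prob(G)=\pi(n)\,\frac{\prod_{i=1}^n p(k_i)\,k_i!}{(2L-1)!!}.
\end{equation}
This is the stub-matching version of the ensemble of Ref.~\cite{Bianconi}, in which $L$ fluctuates and multiple links and self-links are allowed. It arises whatever the degree correlations and the large-scale geometry of $G_N$.

Clustering only changes $p$. Suppose for instance that $G_\infty$ is the tree of triangles in which every node belongs to two triangles. At each node a trail is diverted into the next triangle with probability $2/3$. The probability $\eta$ that it returns from a triangle is the smallest root of $\eta=(1/3+2\eta/3)^2$, so $\eta=1/4$. Hence $\hat k$ equals $0$, $2$ or $4$ with probabilities $1/16$, $6/16$ and $9/16$.

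\section{The distribution of the circuit lengths}

For a circuit $C$ of $G_N$ we define its local and its global density of stubs,
\begin{equation}
u_t(C)=\sum_vP_t(o,v)\,|C\cap H_v|,\qquad \bar u(C)=\frac{|C|}{N}.
\end{equation}
Let $m$ be the expected number of stubs of the root of $G_\infty$ that lie on lines. Let $(Z_i)$ have the Poisson-Dirichlet distribution with parameter $z/2$. Convergence of ranked sequences is meant coordinatewise.

\begin{theorem}
\label{pd}
Assume (A), that all degrees are at most $K$, and that $G_\infty$ is ergodic and almost surely has at least two lines.
\begin{itemize}
\item[(a)] As $N\to\infty$ and then $t\to\infty$, the ranked local densities converge in distribution to $(mZ_i)$.
\item[(b)] The global densities satisfy
\begin{equation}
\limsup_{N\to\infty}\E\sum_C\bar u(C)^2\le\frac{2m^2}{2+z}.
\label{bound}
\end{equation}
The ranked global densities converge in distribution to $(mZ_i)$ if and only if $\E\sum_C\bar u(C)^2$ tends to this upper bound.
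\end{itemize}
\end{theorem}

\begin{proof}
Let $X$ be a partition of $\{1,\ldots,n\}$ without singletons. The quantity
\[
\E\sum_{(C_b)\ \mathrm{distinct}}\ \prod_{b\in X}u_t(C_b)^{|b|}
\]
is the expected number of choices of stubs $h_i\in H_{v_i}$ that the circuits group according to $X$. By Lemma~\ref{distinct}, only stubs on distinct lines contribute in the double limit. By Eqs.~(\ref{ewens}) and (\ref{mean}) the quantity tends to $m^n\Ew(X)$, which is its value for $(mZ_i)$ \cite{Pitman}. These quantities determine the joint moments of the power sums of order at least two. The power sums are continuous and separate points on the compact set of ranked nonnegative sequences with sum at most $K$. This proves (a).

Since $\bar u(C)$ is the average of $u_t(C)$ over the root,
\begin{equation}
\E\sum_C[u_t(C)-\bar u(C)]^2=\E\sum_Cu_t(C)^2-\E\sum_C\bar u(C)^2.
\label{var}
\end{equation}
The first term on the right tends to $2m^2/(2+z)$, which gives Eq.~(\ref{bound}). If the bound is attained, the left side vanishes in the double limit. Ranking is a contraction in $\ell^2$, so (a) gives the global law. The converse follows from the continuity of the sum of squares.
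\end{proof}

Under these hypotheses the entire global law is therefore reduced to one two-point function. For example, if the Laplacians of the $G_N$ have spectral gap at least $\delta>0$, the left side of Eq.~(\ref{var}) is at most $K^2e^{-2\delta t}$ and the bound is attained.

\section{Bayesian inference given a local observation of the network}

Suppose that we observe a neighbourhood of a random node and know which of its stubs escape. Under uniform node removal, the limiting posterior of their pairing is uniform for every prior on the network that satisfies (A). If nodes $i\ne j$ carry $\hat k_i$ and $\hat k_j$ of the $2s$ escaping stubs, these stubs form on average $\hat k_i\hat k_j/(2s-1)$ links between them. For this reconstruction problem the maximum entropy prediction is thus correct for all such priors.

Conversely, suppose that we observe both $B_r$ and $\rho_S$. Compare two hypotheses satisfying (A), with the same $z$ and the same local limit but with different diverging sizes. By Theorem~\ref{main} the two distributions of the data have the same limit. The data take countably many values, so the total variation distance tends to zero, and the posterior odds converge in probability to the prior odds. The escaping trails may traverse the entire network, but their endpoints reveal nothing about its size.

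\section{Conclusions}

We have shown that the hidden part of a sparse network with even degrees acts on the neighbourhood of a typical node as a maximum entropy reservoir. Under assumption (A) alone, the escaping stubs are paired according to Eq.~(\ref{law}). This law depends on the fugacity of the circuits, but not on the local weights or the geometry of the network. Under the further hypotheses of Theorems~\ref{gc} and \ref{pd}, it gives the grand canonical ensemble and the local Poisson-Dirichlet law.

The proof uses all three ways of pairing four stubs. It remains open whether the corresponding statement holds on every directed network with equal in- and out-degrees, where only two of them are available.

\appendix
\section{Derivation of the probability of the hidden pairing}
\label{appA}

\subsection{Notation and local surgery}

We take $S$ to be the whole node set of $B_r$, which is connected. A \emph{rewiring} is a wiring $\omega'$ that agrees with $\omega$ outside $S$. Primes indicate quantities computed in $\omega'$.

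Choose $\lambda=\lambda_N\to\infty$ so slowly that the balls of radius $2\lambda$ in $G_N$ and $G_\infty$ can be coupled to coincide with probability tending to one. An excursion in $G_N$ is \emph{long} if its length exceeds $\lambda$, and \emph{short} otherwise. In $G_\infty$ long means infinite. A fixed ball contains finitely many sets of stubs. So, with probability tending to one, the two notions agree for all $\omega'$-invariant sets in that ball and all rewirings $\omega'$. For the same reason,
\begin{equation}
\lim_{R\to\infty}\limsup_{N\to\infty}\Prob\big(\mbox{some }Q\subseteq H_S\mbox{ has an excursion of length in }(R,\lambda]\big)=0.
\label{gap}
\end{equation}
In particular the total length of the short excursions of $S$ is tight. In $G_N$ we let $\Lambda$ be the set of stubs of $S$ with a long excursion.

For a function $Y$ of stubs put $\avg{Y}=N^{-1}\E\sum_{h\in H}Y(h)$. This average is invariant under $T$, under $\alpha$, and under the cyclic shift of the stubs of each node. By (A) it converges to a finite measure on networks rooted at a stub, with the same invariances. A property that holds almost everywhere for this measure therefore holds almost surely at every stub of $G_\infty$.

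We use an auxiliary integer $M$, sent to infinity after $N$, so that always $M<\lambda$. A uniformly bounded random variable $Y$ is \emph{negligible} if $\lim_M\limsup_N\E|Y|=0$. We write $\approx$ for equality up to a negligible term. For functions of stubs we use the same definition with $\avg{|Y|}$ in place of $\E|Y|$. Maxima over empty sets are zero.

\begin{lemma}
\label{transfer}
Let $Y(\omega,h)$ be a negligible function of stubs that does not depend on the root. The maximum of $|Y(\omega',h)|$ over all rewirings $\omega'$ and all $h\in H_S$ is negligible.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$ and let $W$ be the set of nodes having a stub with $|Y(\omega,h)|>\epsilon$. Then $\E|W|/N$ vanishes in the double limit. At most $\sum_{v\in W}(1+k_v)$ nodes lie within distance one of $W$. Using uniform integrability $r$ times, we see that $\Prob(S\cap W\ne\emptyset)$ vanishes too.

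If $|H_S|\le K$, a rewiring changes $\#(\omega)$ by at most $K$. By Eq.~(\ref{gibbs}), each rewiring then has conditional probability at least some $\delta(K)>0$, given $G_N$, $o$ and the wiring outside $S$. So the maximum exceeds $\epsilon$ with probability at most
\[
\Prob(|H_S|>K)+\delta(K)^{-1}\Prob(S\cap W\ne\emptyset).
\]
Since $|H_S|$ is tight, the lemma follows.
\end{proof}

The bound $\delta(K)$ passes to the limit. Hence an almost sure property of $G_\infty$ holds almost surely after every change of the wiring at finitely many nodes. We refer to this as \emph{finite energy}.

\subsection{The contact profile of a trail}

A \emph{junction} is a set $Q=\{h,\omega h,g,\omega g\}$ of four distinct stubs of one node $v$ such that all excursions of $Q$ are long. Its three \emph{resolutions} are the wirings that agree with $\omega$ outside $Q$. The excursions of $Q$ are the same in all three. Let $q^{\min}(Q)$ be the smallest of the three corresponding weights at $v$. We define a measure $\mu_h$ on stubs by
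\begin{equation}
\mu_h(g)=\frac{q^{\min}(Q)}{k_v\,q_{k_v}(\omega_v)}\quad\mbox{if }Q=\{h,\omega h,g,\omega g\}\mbox{ is a junction},
\label{mu}
\end{equation}
and $\mu_h(g)=0$ otherwise. It satisfies $\mu_h(H)\le1$, $\mu_{\omega h}=\mu_h$ and $\mu_h(\omega g)=\mu_h(g)$. The \emph{contact profile} of $h$ is
\begin{equation}
w_h=\sum_{j=1}^M\gamma_j\,\mu_{T^jh},\qquad \gamma_j=\frac{1/j}{1+1/2+\cdots+1/M}.
\end{equation}
Note that $\gamma_1\to0$ as $M\to\infty$, and that
\begin{equation}
\|w_{Th}-w_h\|_1\le2\gamma_1,\qquad w_h(H_{B_R})\le\gamma_1|H_{B_R}|.
\label{elem}
\end{equation}
The second bound holds because, if $w_h\ne0$, the circuit of $h$ is longer than $\lambda$ and the stubs $Th,\ldots,T^Mh$ are distinct. By Eq.~(\ref{gap}), the short excursions of $S$ therefore have negligible mass in every profile.

\begin{lemma}
\label{stable}
The maximum of $\|w_h-w'_h\|_1$ over all rewirings and all $h\in H_S$ such that $T^jh=T'^jh$ for $1\le j\le M$ is negligible.
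\end{lemma}

\begin{proof}
Let $Y_R(h)$ be the indicator that some set $\{h,\omega h,g,\omega g\}$ at the node of $h$ has an excursion of length in $(R,\lambda]$. At a node outside $B_{r+R}$, the excursions of length at most $R$ are the same in $\omega$ and $\omega'$. So if $T^jh$ is at such a node, then $\mu_{T^jh}=\mu'_{T^jh}$ unless $Y_R(T^jh)$ or $Y'_R(T^jh)$ equals one. Consequently
\[
\|w_h-w'_h\|_1\le2\gamma_1|H_{B_{r+R}}|+2\sum_j\gamma_jY_R(T^jh)+2\sum_j\gamma_jY'_R(T'^jh).
\]
Let $R\to\infty$ with $M$, so slowly that the first term vanishes in probability. By invariance $\avg{\sum_j\gamma_jY_R\circ T^j}=\avg{Y_R}$, which vanishes by Eq.~(\ref{gap}) and uniform integrability. Lemma~\ref{transfer} now controls both sums.
\end{proof}

For a signed measure $\nu$ on stubs let $\|\nu\|_\omega$ be the maximum of $|\nu(H)|$ and of $|\nu(C)|$ over the circuits $C$ of $\omega$. Let $I_i(h)$ consist of the first $i$ links of the trail leaving along $h$. The next lemma compares the two directions of a trail.

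\begin{lemma}
\label{reverse}
The following functions of $h$ are negligible, where $\ell$ is the length of the circuit of $h$:
\[
\|w_h-w_{\omega h}\|_\omega,\qquad \frac1{\ell+1}\sum_{i=0}^{\ell}\big|w_h(I_i(h))-w_{\omega h}(I_i(h))\big|.
\]
\end{lemma}

\begin{proof}
We have $w_{\omega h}=\sum_j\gamma_j\mu_{T^{-j}h}$. Let $f$ be a function on an orbit of $T$ with values in the unit ball of a Euclidean space. The operator $\sum_j\gamma_j(T^j-T^{-j})$ has Fourier multipliers of modulus $2\gamma_1|\sum_{j\le M}\sin(j\phi)/j|$. These sine sums are classically bounded by $2$. Hence the mean over the orbit of
\[
\Big\|\sum_j\gamma_j\,[f(T^jh)-f(T^{-j}h)]\Big\|^2
\]
is at most $16\gamma_1^2$. The choices $f(h)=\mu_h(H)$ and $f(h)=(\mu_h(C))_C$ give the first claim.

For the second, take $f(h)=(\mu_h(I_i(h)))_{0\le i\le\ell}$ with the normalized Euclidean norm. It remains to replace $I_i(T^jh)$ by $I_i(h)$ in the argument of $\mu_{T^jh}$, for $|j|\le M$. A stub of the same circuit charged by $\mu_{T^jh}$ lies on link number $a$ of the trail from $T^jh$, where $\lambda<a\le\ell-\lambda$. It therefore lies on link number $a+j$ of the trail from $h$. Its membership in the two sets differs for only $|j|$ values of $i$, so the replacement costs at most $2M/\lambda$ on average.
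\end{proof}

\subsection{All escaping trails have the same profile}

\begin{lemma}
\label{junction}
The maximum of $\|w_g-w_h\|_\omega$ over the stubs $g$ that share a junction with $h$ is a negligible function of $h$.
\end{lemma}

\begin{proof}
By uniform integrability it suffices to treat all junctions at the root, so we take $r=0$. Name the stubs of a junction $1,2,3,4$, so that one excursion $U$ joins $1$ to $2$, the other excursion $V$ joins $3$ to $4$, and $\ell(V)\ge\ell(U)$. By Lemma~\ref{stable}, the four profiles are the same in all resolutions up to negligible terms. By Lemma~\ref{transfer}, we may use Lemma~\ref{reverse} in every resolution.

Any two of the four stubs are paired in some resolution. In each resolution $U\cup V$ is a union of at most two circuits, and the other circuits do not change. So the four profiles agree, up to negligible terms, on $H$, on $U\cup V$, and uniformly on all other circuits. It remains to compare them on $V$.

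Let $V_i$ consist of the first $i$ links of $V$ counted from stub $3$. On average over $0\le i\le\ell(V)$, the second part of Lemma~\ref{reverse} gives
\begin{align*}
w_3(V_i)&\approx w_4(V_i)&&\mbox{from the resolution }(12)(34),\\
w_1(V_i)&\approx w_3(V_i)&&\mbox{from the resolution }(13)(24),\\
w_1(V\setminus V_i)&\approx w_4(V\setminus V_i)&&\mbox{from the resolution }(14)(23).
\end{align*}
In the last two lines the circuit is $U\cup V$. The sets tested there make up at least half of its initial segments, because $V$ is the longer excursion. Combining the three lines,
\[
w_1(V)\approx w_4(V_i)+w_4(V\setminus V_i)=w_4(V).
\]
In the same way $w_2(V)\approx w_4(V)$. Also $w_3(V)\approx w_4(V)$, since $V$ is a circuit of the first resolution. By subtraction the profiles agree on $U$ as well.
\end{proof}

\begin{lemma}
\label{mix}
The maximum of $|w_x(A)-w_y(A)|$ over $x,y\in\Lambda$ is negligible, where $A$ ranges over $H$ and the long excursions of $S$.
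\end{lemma}

\begin{proof}
Let $\Gamma$ be the connected multigraph on $S$ whose links are the short excursions, with the stubs of $\Lambda$ left dangling. Every rewiring decomposes $\Gamma$ into closed trails and $s$ open trails with ends in $\Lambda$.

Fix a long excursion $A$. Choose a rewiring that joins its two ends along a shortest path of $\Gamma$. If closed trails remain, then by connectedness one of them shares a node with an open trail. We splice it into that trail, which keeps its ends. Repeating this gives a rewiring $\omega'$ with only open trails. In $\omega'$, the excursion $A$ and some short excursions form a circuit $C$.

By Lemma~\ref{transfer} we may apply Lemmas~\ref{reverse} and \ref{junction} in $\omega'$. The open trails have tight lengths. So Eq.~(\ref{elem}) and Lemma~\ref{reverse} show that all stubs of $S$ on one open trail have the same profile, up to a negligible error in $\|\cdot\|_{\omega'}$. If two different open trails pass through a node, their four stubs form a junction. Indeed, from each of them the trail must complete a long excursion of $S$ before it can return to these four stubs. So Lemma~\ref{junction} identifies the profiles of the two trails.

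Since $\Gamma$ is connected and $|H_S|$ is tight, we obtain $w'_x(C)\approx w'_y(C)$ and $w'_x(H)\approx w'_y(H)$ for all $x,y\in\Lambda$. Finally, $w'_x$ can be replaced by $w_x$ by Lemma~\ref{stable}, and $C\setminus A$ has negligible mass.
\end{proof}

\begin{lemma}
\label{positive}
In $G_\infty$, the masses $w_x(H)$ with $x\in\Lambda$ converge almost surely as $M\to\infty$ to a common value $c$. It is almost surely positive on the event $s\ge2$.
\end{lemma}

\begin{proof}
Apply Birkhoff's theorem to $T$ and the function $\mu_h(H)$. Its Ces\`aro averages, and hence its logarithmic averages $w_h(H)$, converge to a $T$-invariant limit $c(h)$. This limit is the conditional expectation of the function, so it is almost everywhere positive where $\mu_h\ne0$. By finite energy the same holds in every rewiring.

Lemmas~\ref{stable} and \ref{mix}, transferred to $G_\infty$ by the coupling, show that $c(x)$ is the same for all $x\in\Lambda$ and all rewirings. If $s\ge2$, the rewiring constructed in Lemma~\ref{mix} has a junction on an open trail. The limit is positive there, and by $T'$-invariance it is positive at the ends of that trail.
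\end{proof}

\subsection{Detailed balance}

Let $D$ record the ball $B_r$, the set $\Lambda$ and the restriction of $\rho_S$ to the other stubs. It takes countably many values and determines $\sigma$. Fix a value $d$ with $s\ge2$, since otherwise there is nothing to prove. Fix also a bounded function $\Phi$ of a ball of fixed radius. For a pairing $\rho$ of $\Lambda$ define
\[
\E_\rho[Y]=z^{-\#(\sigma,\rho)}\,\E\big[\Phi\,Y\,;\ D=d,\ \rho_S|_\Lambda=\rho\big].
\]
Let $A_{xy}$ be the excursion with ends $x$ and $y$, and let $F$ be the union of the circuits that avoid $S$. When $D=d$, the number $\#(\omega)$ equals $\#(\sigma,\rho)$ plus the number of circuits in $F$ plus a constant.

Fix $x\in\Lambda$. Consider the triples $(\omega,j,g)$ such that $1\le j\le M$, the excursion from $x$ is longer than $j$, and $\mu_h(g)>0$, where $h=T^jx$. Give each triple the weight $P(\omega|G_N)\gamma_j\mu_h(g)$. The \emph{switch} sends it to $(\omega^*,j,h)$, where $\omega^*$ is the resolution that pairs $\omega h$ with $g$ and $\omega g$ with $h$.

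The excursions of the junction are longer than $M$, so the trail from $x$ does not meet the junction before step $j$. It is unchanged up to that step and now leaves along $g$. Thus the switch is an involution. By Eqs.~(\ref{gibbs}) and (\ref{mu}), it multiplies the weight by exactly $z^{\#(\omega^*)-\#(\omega)}$, and the exponent is $0$ or $\pm1$.

For large $R$ the switch preserves $\Phi$ and $D$, with two exceptions. It may take place inside $B_{r+R}$, and these triples have negligible weight by Eq.~(\ref{elem}). Or $S$ may have an excursion of length in $(R,\lambda]$ before or after it. These triples have expected weight at most $1+\max(z,1/z)$ times the probability in Eq.~(\ref{gap}). Letting $R\to\infty$, we may disregard both exceptions.

Say that a stub outside $S$ \emph{heads to} $a\in\Lambda$ if the trail leaving along it first enters $S$ through $a$. The stubs $g$ and $\omega g$ of an excursion have equal mass and head to opposite ends. So half of the $w_x$-mass of each long excursion heads to each end. Let $y=\rho(x)$. We use two kinds of switch.
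\begin{itemize}
\item[(i)] \emph{Exchange.} Suppose $g$ lies on another excursion $A_{ab}$ and heads to $a$. The new pairing $\rho^*$ has the pairs $\{x,a\},\{y,b\}$ in place of $\{x,y\},\{a,b\}$. Now $h$ lies on $A_{yb}$ and heads to $y$, and $F$ is unchanged. The inverse switch is of the same kind. Therefore
\begin{equation}
\E_\rho[w_x(A_{ab})]\approx\E_{\rho^*}[w_x(A_{yb})].
\label{exchange}
\end{equation}
\item[(ii)] \emph{Merging and splitting.} Suppose $g\in F$. Its circuit is absorbed into $A_{xy}$, the pairing is unchanged, and $h$ heads to $y$. Conversely, suppose $g\in A_{xy}$ heads to $y$. Then it comes after step $j$, and the switch splits off a circuit that contains $h$ and avoids $S$. Therefore
\begin{equation}
\E_\rho[w_x(F)]\approx\frac z2\,\E_\rho[w_x(A_{xy})].
\label{merge}
\end{equation}
\end{itemize}

By Lemma~\ref{mix}, for a pair $e$ of $\rho$ the number $J(\rho,e)=\E_\rho[w_x(A_e)]$ does not depend on $x$, up to negligible terms. Using Eq.~(\ref{exchange}) from $x$, and then from $y$ with $a$ and $b$ interchanged, we obtain
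\[
J(\rho^*,\{y,b\})\approx J(\rho,\{a,b\})\approx J(\rho^*,\{x,a\}).
\]
The same holds with $\{x,y\}$ in place of $\{a,b\}$. Exchanges connect all pairings of $\Lambda$, so all the numbers $J(\rho,e)$ agree with one number $J$ up to negligible terms. The set $H$ consists of the $s$ long excursions, of $F$, and of the short excursions, whose mass is negligible. By Eq.~(\ref{merge}),
\begin{equation}
\E_\rho[w_x(H)]\approx\Big(s+\frac z2\Big)J\qquad\mbox{for every }\rho.
\label{final}
\end{equation}

Consider any subsequential joint limit of the rooted wired network and $\rho_S$. For fixed $M$, the variables $D$ and $w_x(H)$ are approximated in probability by functions of a ball of fixed radius, by Eq.~(\ref{gap}) applied to a larger ball. So Eq.~(\ref{final}) passes to this limit. Letting $M\to\infty$ and using Lemma~\ref{positive}, we find that
\[
z^{-\#(\sigma,\rho)}\,\E\big[\Phi\,c\,P(\rho|G_\infty)\,;\ D=d\big]
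\]
does not depend on $\rho$. The function $\Phi$ is arbitrary, $c$ and $D$ are functions of $G_\infty$, and $c>0$. Hence $P(\rho|G_\infty)$ is proportional to $z^{\#(\sigma,\rho)}$. Every subsequential limit is thus given by Eq.~(\ref{law}), which proves Theorem~\ref{main}. \qed

\section{Derivation of Lemma~\ref{distinct}}
\label{appB}

We work in $G_\infty$. We first show that, almost surely, no half of a line visits the nodes of a half of another line with positive upper frequency. Let $E_R$ be the set of stubs on lines whose node was also visited by their trail more than $R$ steps earlier. Degrees are finite, so $E_R$ decreases to the empty set. By Birkhoff's theorem and dominated convergence, the frequency of $E_R$ along every trail almost surely decreases to zero. Suppose two halves as above existed. We could join them into one line by rewiring a large ball along a shortest path. On the new line the frequency of $E_R$ would be bounded below uniformly in $R$, contradicting finite energy.

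Now fix $K$ and put
\[
a_t(C)=\sum_{v:\,k_v\le K}P_t(o,v)\,|C\cap H_v|.
\]
Give the circuits independent uniform signs $\xi_C$, which preserves unimodularity. Apply Eq.~(\ref{mean}) to the function that sums the signs of the stubs of the root if $k_o\le K$, and is zero otherwise. Then $\sum_C\xi_Ca_t(C)$ converges in $L^2$ to a limit that does not depend on the root. By orthogonality of the signs,
\[
\E\sum_C[a_t(C)-a(C)]^2\to0
\]
for numbers $a(C)\ge0$ that do not depend on the root and have sum at most $K$. We define them as almost sure limits along a fixed sequence of times. Finite circuits have $a(C)=0$, because $P_t(o,v)\to0$ in an infinite connected network.

Suppose that with positive probability some line has $a(C)>0$. Take a ball meeting this line and another one. Rewiring the ball preserves the union of the circuits that meet it, and hence the sum of their values of $a$. After the rewiring of Lemma~\ref{mix}, every line meeting the ball shares a node with another line. By finite energy, there is therefore an $\epsilon>0$ such that the following set of stubs has positive measure: those lying on a line, at a node visited by a different line with $a(C)>\epsilon$.

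By Birkhoff's theorem, the trail from almost every stub of this set returns to the set with positive frequency. At most $K/\epsilon$ lines have $a(C)>\epsilon$. So the trail visits a half of one of them, other than its own line, with positive upper frequency. This was excluded above. Hence $a=0$ almost surely.

Finally, by stationarity of the walk, the probability that $v_1$ and $v_2$ lie on a common circuit is at most $2\Prob(k_o>K)+\E\sum_Ca_t(C)^2$. Letting $t\to\infty$ and then $K\to\infty$ proves the lemma. \qed

\begin{thebibliography}{99}
\bibitem{Park} J. Park and M. E. J. Newman, Statistical mechanics of networks, Phys. Rev. E \textbf{70}, 066117 (2004).
\bibitem{Bollobas} B. Bollob\'as, A probabilistic proof of an asymptotic formula for the number of labelled regular graphs, European J. Combin. \textbf{1}, 311 (1980).
\bibitem{BianconiPRE} G. Bianconi, Statistical physics of exchangeable sparse simple networks, multiplex networks, and simplicial complexes, Phys. Rev. E \textbf{105}, 034310 (2022).
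\bibitem{Bianconi} G. Bianconi, Grand canonical ensembles of sparse networks and Bayesian inference, arXiv:2204.06466.
\bibitem{Kharel} S. R. Kharel, T. R. Mezei, S. Chung, P. L. Erd\H{o}s and Z. Toroczkai, Degree-preserving network growth, Nature Physics \textbf{18}, 100 (2022).
\bibitem{Xiang} D. Xiang and P. McCullagh, Permanental graphs, arXiv:2009.10902.
\bibitem{GUW} C. Goldschmidt, D. Ueltschi and P. Windridge, Quantum Heisenberg models and their probabilistic representations, Contemp. Math. \textbf{552}, 177 (2011).
\bibitem{Nahum} A. Nahum, J. T. Chalker, P. Serna, M. Ortu\~no and A. M. Somoza, Length distributions in loop soups, Phys. Rev. Lett. \textbf{111}, 100601 (2013).
\bibitem{Schramm} O. Schramm, Compositions of random transpositions, Israel J. Math. \textbf{147}, 221 (2005).
\bibitem{BKLM} J. E. Bj\"ornberg, M. Kotowski, B. Lees and P. Mi{\l}o\'s, The interchange process with reversals on the complete graph, Electron. J. Probab. \textbf{24} (2019).
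\bibitem{Betz} V. Betz and D. Ueltschi, Spatial random permutations and Poisson-Dirichlet law of cycle lengths, arXiv:1007.2224.
\bibitem{Ioffe} D. Ioffe and B. T\'oth, Split-and-merge in stationary random stirring on lattice torus, arXiv:1909.06188.
\bibitem{Interchange} Infinite cycles and the Poisson-Dirichlet law for random interchange, preprint, arXiv:2612.42698.
\bibitem{Poudevigne} R. Poudevigne, Macroscopic cycles for the interchange and quantum Heisenberg models on random regular graphs, arXiv:2209.13370.
\bibitem{Klippel} A. Klippel, Macroscopic loops in the random loop model on sparse random graphs, arXiv:2604.20514.
\bibitem{BU} C. Benassi and D. Ueltschi, Loop correlations in random wire models, arXiv:1807.06564.
\bibitem{LS} R. Lyons and O. Schramm, Indistinguishability of percolation clusters, Ann. Probab. \textbf{27}, 1809 (1999).
\bibitem{MZZ} E. Mayer-Wolf, O. Zeitouni and M. Zerner, Asymptotics of certain coagulation-fragmentation processes and invariant Poisson-Dirichlet measures, Electron. J. Probab. \textbf{7} (2002).
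\bibitem{BLS} I. Benjamini, R. Lyons and O. Schramm, Unimodular random trees, Ergodic Theory Dynam. Systems \textbf{35}, 359 (2015).
\bibitem{BS} I. Benjamini and O. Schramm, Recurrence of distributional limits of finite planar graphs, Electron. J. Probab. \textbf{6} (2001).
\bibitem{AL} D. Aldous and R. Lyons, Processes on unimodular random networks, Electron. J. Probab. \textbf{12}, 1454 (2007).
\bibitem{Pitman} J. Pitman, \emph{Combinatorial Stochastic Processes}, Lecture Notes in Mathematics 1875 (Springer, 2006).
\end{thebibliography}

\end{document}
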